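# Causal Discovery from Linear Non-Gaussian Time Series Recorded One Variable at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery from data sets with non-identical variable sets normally relies on overlap, because shared variables are what joins the data sets together. Sometimes there is no overlap to use, as when an electrode records one neuron per session. We show that overlap is unnecessary for linear time series with independent non-Gaussian noise, provided that each variable depends on its own past. Among such models with generic coefficients, recording every variable once, *by itself*, determines the entire causal graph. The model may have any pattern of lags, lagged feedback, and acyclic instantaneous effects, and the noise distributions may change arbitrarily between data sets.

More is true for generic members of two families: vector autoregressions with a common set of lags $1,\dots,p$, and instantaneous acyclic models with added memory. Within each family, a *single* variable determines how many ancestors it has, the graph among them, and all their coefficients, up to names and units. We show that neither memory nor non-Gaussianity can be dropped. For vector autoregressions, under moment and rank conditions, we give a root-$T$ consistent estimator that uses only linear algebra.

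## 1 Introduction

Many systems are too large, or too hard to reach, to be measured all at once. Each experiment sees a few variables, and the causal structure must be assembled afterwards.

Huang, Zhang, Gong, and Glymour (2020) showed that this assembly can have a unique answer when the model is linear and the noise is non-Gaussian. Their method, CD-MiNi, lets the noise distributions differ across data sets. It requires each data set to share two variables with another, together with a condition on the shared rows of the mixing matrix. One shared variable suffices if the noise distributions do not change.

One of their motivating examples is electrophysiology, where a session may capture only one neuron. In that case no two variables are ever measured together, and no overlap condition can connect the sessions. With independent samples and arbitrary noise shifts, nothing can be learned, since the empty graph fits every session.

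Such recordings, however, are time series. In this paper we show that the dynamics can take the place of the overlap. Throughout, the model is linear, stable, and driven by independent non-Gaussian noise. The contributions are the following.

- **No overlap is needed.** If every variable depends on its own past and is recorded somewhere, the causal graph is identifiable among models with generic coefficients (Theorem 2). If each variable also has two self-lags or lies on a feedback loop, we determine exactly what single-variable data sets reveal about the coefficients.
- **One variable reveals its whole upstream network.** This holds, up to names and units, for vector autoregressions that satisfy two explicit conditions, and for generic instantaneous acyclic models with memory (Theorem 3). The number of unrecorded variables is unknown and unrestricted.
- **Hidden confounders are recovered.** For generic members of these families, unrecorded ancestors with memory are identified together with their edges (Theorem 4).
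- **Limits and estimation.** Memory, non-Gaussianity, and the observability condition of Theorem 3 cannot be omitted (Proposition 1). Under moment and rank conditions, an algebraic estimator for vector autoregressions attains the parametric rate (Proposition 2).

## 2 Motivation and Related Work

For independent samples, ION (Danks, Glymour, and Tillman 2009) and COmbINE (Triantafillou and Tsamardinos 2015) return the graphs compatible with the conditional independences in overlapping data sets. I-CAM-UV (Suzuki et al. 2026) enumerates compatible graphs for nonlinear additive models, and also assumes overlap. CD-MiNi obtains a unique graph by building on LiNGAM (Shimizu et al. 2006) and overcomplete independent component analysis (ICA).

For fully observed time series, Hyvärinen et al. (2010) identify instantaneous and lagged effects from non-Gaussianity. The closest result with hidden variables is that of Geiger et al. (2015). They consider a first-order non-Gaussian autoregression with no more hidden than observed components. Under generic conditions they identify the observed block of the transition matrix, and some columns of the hidden-to-observed block up to scale. Salehkaleybar et al. (2018) recover hidden structure under graphical restrictions, such as a tree-shaped unobserved network. Theorem 3 below needs only one observed component and recovers all blocks.

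In neuroscience, merging partial recordings is called stitching (Turaga et al. 2013). Soudry et al. (2015) vary the recorded subset so that all pairs are eventually seen together. Nonnenmacher, Turaga, and Macke (2017) use shared low-dimensional dynamics to align sessions with little overlap and to predict correlations. We also align sessions through shared dynamics, but our target is the causal graph. Second-order statistics cannot identify it in our setting (Proposition 1).

Two ingredients of our argument are established. Non-Gaussianity allows blind identification of several filters that feed one output (see Fernandes, Comon, and Favier 2010). Networks can be identified from partial measurements when their inputs are *known* (Hendrickx, Gevers, and Bazanella 2019; van Waarde, Tesi, and Camlibel 2021). Here the inputs are unknown, and every filter comes with its own unknown label, gain, and delay. The main work is to resolve these ambiguities. Theorem 3 is reminiscent of the theorem of Takens (1981), but a delay embedding determines the state only up to a change of coordinates, and so does not give a causal graph.

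## 3 Causal Model for Separately Recorded Variables

Let $X=\{x_1,\dots,x_d\}$. In data set $m$, the variables follow

$$x_i(t)=\sum_{\tau=0}^{p}\sum_{j=1}^{d} b_{ij\tau}\,x_j(t-\tau)+e_i^m(t),\qquad t\in\mathbb Z. \tag{1}$$

The coefficients are the same in all data sets. The lag-zero coefficients form an acyclic graph, with $b_{ii0}=0$. The case $p=0$ is the model of Huang et al. (2020).

The noise terms are independent over $i$ and $t$ and identically distributed over $t$, with $\mathbb E\log(1+|e_i^m|)<\infty$. Their distributions may depend on $m$ in any way. Constants count as Gaussian.

Write $B_\tau=(b_{ij\tau})$ and

$$A(z)=I-\sum_{\tau=0}^{p}B_\tau z^\tau,\qquad H(z)=A(z)^{-1}.$$

We assume that $\det A(z)\neq0$ for $|z|\le1$, and take the stationary solution

$$x_i(t)=\sum_j H_{ij}(L)\,e_j^m(t), \tag{2}$$

where $L$ is the lag operator. Data set $m$ provides the distribution of this process on a subset $X^m\subseteq X$, which may be a single variable. Different data sets have no common clock.

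The *causal graph* $G$ has an edge $j\to i$, for $j\ne i$, when $A_{ij}\ne0$. It may contain cycles. We write $j\preceq i$ if $j=i$ or there is a directed path from $j$ to $i$, and put $\mathrm{An}(i)=\{j:j\preceq i\}$.

For a set $U$, let $A_U$ be the principal submatrix on $U$. If $U$ contains every directed walk between its members, then block triangularity gives $H_U=A_U^{-1}$.

A *monomial* is a function $cz^k$ with $c\in\mathbb R\setminus\{0\}$ and $k\in\mathbb Z$. Two filters are *equivalent* if their ratio is a monomial.

**Remark:** Rescaling or delaying a noise sequence gives another admissible noise sequence. A recording of $x_i$ alone can therefore determine the entries of row $i$ of $H$ at most up to order and equivalence. When $p=0$, all nonzero entries are equivalent, which is why overlap is needed in that case.

## 4 Identifiability Conditions

We begin with the counterpart of ICA identifiability for a single series. It is the classical Darmois–Skitovich argument (Kagan, Linnik, and Rao 1973), applied after filtering the process to a finite mixture, as in Geiger et al. (2015).

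**Theorem 1 (One-channel identifiability).** *Suppose that the processes*

$$\sum_{j=1}^{n}h_j(L)e_j(t)+\xi(t)\qquad\text{and}\qquad\sum_{k=1}^{n'}h'_k(L)e'_k(t)+\xi'(t)$$

*have the same distribution. The filters are rational with no poles in $|z|\le1$, the noise terms are as in Section 3, and $\xi,\xi'$ are Gaussian processes, possibly zero, independent of the noise. If the $h_j$ are nonzero and pairwise inequivalent and the $e_j$ are non-Gaussian, then each $h_j$ is equivalent to some $h'_k$.*

We use two assumptions on the coefficients.

**Assumption 1 (Memory).** *Every variable has a self-lag, that is, some $\tau\ge1$ with $b_{ii\tau}\ne0$.*

**Assumption 2 (Genericity).** *The nonzero coefficients $b_{ij\tau}$ are algebraically independent over $\mathbb Q$.*

For each pattern of edges and lags, Assumption 2 excludes only a set of Lebesgue measure zero. The pattern itself is unknown.

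**Theorem 2.** *Let $A$ and $A'$ be models on $X$ that satisfy Assumptions 1 and 2 and induce the same distribution in every data set. Suppose that*

1. *every variable is recorded in some data set, possibly alone;*
2. *all noise terms are non-Gaussian.*

*Then the two models have the same causal graph, with the same number of active lags on each edge.*

*Suppose also that every variable of $A$ has at least two self-lags or lies on a directed cycle of $G$. Then for each $i$ there is a diagonal matrix of monomials $D_i(z)$ such that*

$$A'_{\mathrm{An}(i)}=D_i\,A_{\mathrm{An}(i)}\,D_i^{-1}. \tag{3}$$

Equation (3) changes the unit and the clock of each variable. If some variable descends from all the others, it determines the whole model up to these changes.

For single-variable data sets, (3) cannot be improved. Normalize $(D_i)_{ii}=1$. Then the noise $e'_j=(D_i)_{jj}(L)e_j$ produces the same $x_i$ under $A'$ as $e$ does under $A$.

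We outline the argument here. Complete proofs are in the appendix.

*Proof Sketch.* Theorem 1 gives each row of $H$, up to a permutation and one monomial per entry. Each strongly connected component of $G$ has its own poles, and these appear in the rows of exactly its descendants. This gives the ancestral relations. The residue of $H$ at a pole has rank one, which aligns the columns of different rows. Two suitable poles then force the gains and delays to have the form (3), so shared poles play the role that shared variables play in CD-MiNi. When a component has no such pair of poles, a count of free parameters still determines each edge. □

For intuition, take three variables with lag one only and possible edges $3\to2$, $2\to1$, and $3\to1$. Put $\alpha_j=1-b_{jj}z$, and suppose $b_{12}\ne0$. A recording of $x_1$ reveals, up to equivalence, the filters

$$\frac1{\alpha_1},\qquad\frac1{\alpha_1\alpha_2},\qquad\frac{b_{13}\alpha_2+b_{12}b_{23}z}{\alpha_1\alpha_2\alpha_3}.$$

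- If $x_3$ acts only directly, then $\alpha_2$ cancels from the third filter.
- If it acts only through $x_2$, that filter has three poles and no zero outside the origin.
- If it acts in both ways, an additional zero appears.

Recordings of $x_2$ and $x_3$ are needed only to attach names to the poles. This suggests that a single variable may carry the whole network above it.

To state this, let $U=\mathrm{An}(i)$ and consider two conditions, with $p\ge1$.

- **(O)** If $\lambda\in\mathbb C$, $A_U(\lambda)u=0$, and $u_i=0$, then $u=0$.
- **(R)** The matrix $(B_p)_U$ is invertible, and row $i$ of its inverse has no zero entry.

Condition (O) is the usual observability condition (Kailath 1980).

Call a model *fully lagged* if $B_0=0$ and every edge and every self-dependence is active at all lags $1,\dots,p$. This is a vector autoregression on an arbitrary graph. Under Assumption 2 it satisfies (O) and (R) for every $i$ (Appendix D).

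Call a model *instantaneous* if all edges of $G$ act at lag zero only. Under Assumption 1, this is the model of Huang et al. (2020) with memory added to each variable.

**Theorem 3.** *Suppose that the process $x_i$ has the same distribution in two models with non-Gaussian noise. The models may have different numbers of variables and lags. Assume one of the following:*

*(a) both have $B_0=0$ and satisfy (O) and (R);*

*(b) both are instantaneous and satisfy Assumptions 1 and 2.*

*Then $x_i$ has the same number of ancestors in both, and*

$$A'_{\mathrm{An}'(i)}=S^{-1}A_{\mathrm{An}(i)}\,S \tag{4}$$

*for a constant scaled permutation matrix $S$ that fixes coordinate $i$.*

For almost every unrestricted vector autoregression, the competing model need not be generic.

**Corollary 1.** *Let $A$ be a fully lagged model on the complete graph, with $d$ variables, $p$ lags, and non-Gaussian noise, satisfying Assumption 2. Let $A'$ be any model with $B'_0=0$, at most $d$ variables, and at most $p$ lags. If one variable $x_i$ has the same distribution in both, then (4) holds.*

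The next result shows what fails without the main conditions.

**Proposition 1.** *Suppose that each data set records one variable.*

*(a) Theorem 2 is false without Assumption 1.*

*(b) Consider a model with lag one only that satisfies Assumptions 1 and 2, has a strongly connected graph, and has centered nondegenerate Gaussian noise. Then another such model, whose graph is complete, fits all the data sets.*

*(c) If $B_0=0$ and (R) holds but (O) fails, then infinitely many models of the same size, no two related by (4), give $x_i$ the same distribution.*

## 5 Model Estimation

We now make Theorem 3(a) constructive. Restrict the model to $U=\mathrm{An}(i)$, and put $n=p|U|$ and $\chi=\det A$. The filtered series $y=\chi(L)x_i$ equals $\sum_jg_j(L)e_j$, where $g_j=\chi H_{ij}$ is a polynomial of degree $n-p$.

Write $g_j[u]$ for its coefficients, and let $\gamma_j(c)=\sum_ug_j[u]g_j[u+c]$. Let $\kappa_j$ be the sixth cumulant of $e_j$. Multilinearity of cumulants gives

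$$\sum_{s,t}\mathrm{cum}(y_0,y_a,y_s,y_{s+b},y_t,y_{t+c})=\sum_j\kappa_j\,\gamma_j(a)\gamma_j(b)\gamma_j(c), \tag{5}$$

$$\sum_{t}\mathrm{cum}(y_0,y_0,y_q,y_k,y_t,y_{t+c})=\sum_j\kappa_j\Big(\sum_ug_j[u]^2g_j[u+q]g_j[u+k]\Big)\gamma_j(c). \tag{6}$$

All the sums are finite. Let $q_j$ be the largest lag at which $\gamma_j\neq0$, and let $u_j$ be the lowest exponent in $g_j$. For $q=q_j$, the $j$th bracket in (6) has only the term $u=u_j$. As a function of $k$, it is then a nonzero multiple of $g_j[u_j+k]$. This device is due to Giannakis (1987).

**Algorithm 1: Estimation from One Recorded Variable**

1. Obtain $n$ and $\chi$ from the shortest linear recurrence satisfied by the autocovariances of $x_i$ at nonnegative lags.
2. Decompose the tensor (5) by simultaneous diagonalization (Leurgans, Ross, and Abel 1993). This gives $|U|$, hence $p$, and the $\gamma_j$ up to scale.
3. Expand (6) in the $\gamma_j$ to obtain each $g_j$ up to equivalence. Shift each one to have degree $n-p$.
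4. Exactly one of them has a nonzero constant term. Call it $g_i$ and scale it so that $g_i[0]=1$. Make the others monic.
5. Solve the linear equations $g(z)^\top A(z)=\chi(z)\mathbf 1_i^\top$ for $B_1,\dots,B_p$, where $\mathbf 1_i$ is the $i$th unit vector.

**Proposition 2.** *Suppose that $B_0=0$, that (O) and (R) hold, and that a bound $\bar n\ge n$ is known. Assume that*

1. *the noise terms have finite twelfth moments and nonzero sixth cumulants;*
2. *the Hankel matrix of the autocovariances has rank $n$, and the $\gamma_j$ are linearly independent.*

*Then Algorithm 1 recovers $A_U$ up to (4) from population moments, by linear algebra of size polynomial in $\bar n$. With sample moments from $T$ observations, and with ranks and zeros decided at the threshold $T^{-1/4}$, its error is $O_P(T^{-1/2})$. The estimated graph is correct with probability tending to one.*

*Proof.* The autocovariances satisfy the recurrence defined by $\chi$, and the rank condition makes it the shortest one. Step 2 is valid for linearly independent vectors with nonzero weights. Step 3 was justified above. Step 4 uses $H(0)=I$. The system in Step 5 has full column rank by Lemma 2 in the appendix.

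The filters in (2) decay geometrically, so sample moments of order at most six have error $O_P(T^{-1/2})$. Given the ranks and degrees, each step is smooth near the true moments, because it uses only full-rank least squares and the eigenvectors of a randomly contracted matrix whose eigenvalues are almost surely simple. Inductively, each step has error $O_P(T^{-1/2})$, and each threshold decision is correct with probability tending to one. □

The constant in this rate depends on the conditioning of the linear systems. We do not claim that it is polynomial in $d$.

## 6 Extensions to More General Cases

### Confounding Cases

Now suppose that some variables appear in no data set. With $d_z$ hidden confounders, Huang et al. (2020) bound the number of candidate coefficient matrices by $\binom{d+d_z}{d_z}$. Memory removes the ambiguity about the graph in both families above.

**Theorem 4.** *Let two models with non-Gaussian noise satisfy Assumptions 1 and 2, including at their unrecorded variables, and induce the same distribution in every data set.*

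*(a) They agree on the ancestral relations among the recorded variables, and on the number of unrecorded ancestors of each.*

*(b) If both are fully lagged, or both are instantaneous, then they have the same graph on the recorded variables and all their ancestors, up to the names of the unrecorded variables. Moreover, (4) holds for each recorded $i$.*

*Proof.* Step 1 of Appendix C uses only the rows of recorded variables. It determines $|\mathrm{An}(i)|$ and whether $j\preceq i$, for recorded $i$ and $j$. This gives (a).

For (b), Theorem 3 gives a graph isomorphism $\mathrm{An}(i)\to\mathrm{An}'(i)$ for each recorded $i$. It fixes $i$ and preserves the diagonal polynomials $A_{jj}$. These polynomials are distinct within each model. Hence the isomorphisms agree on overlaps and combine into one bijection that fixes every recorded variable. Every edge in question lies inside some $\mathrm{An}(i)$. □

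By part (a), the data themselves determine whether any ancestor has gone unrecorded.

### Cases with Gaussian Contamination

Suppose that an independent stationary Gaussian vector process, with arbitrary correlations across variables and time, is added to the noise in (1). Suppose also that the recordings carry independent Gaussian measurement error. Both may vary across data sets. Their total effect on $x_i$ is a Gaussian process, which Theorem 1 allows. Theorems 2–4 and Corollary 1 therefore hold unchanged.

## 7 Conclusions

For linear non-Gaussian systems with memory and generic coefficients, the causal graph can be identified without ever measuring two variables together, even when the noise distributions change between data sets. In the fully lagged and instantaneous families, one variable determines the entire network that drives it, up to names and units.

These results require time series, and Theorems 2 and 4 compare generic models with one another. We report no experiments, and recovering a large network from one channel may need very long recordings. A natural next question is how the required length falls as more variables are recorded together.

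## Appendix: Complete Proofs

### A. Proof of Theorem 1

Apply a common denominator of all the filters to both processes. We may then assume that all filters are polynomials of degree at most $N$.

For a real vector $u$ indexed by the times $-N,\dots,2N$, let $\Lambda_{js}(u)$ be its inner product with the coefficient sequence of $z^sh_j$. Near $u=0$, the logarithm of the characteristic function of the first process on this window is

$$\sum_{j,s}\psi_j(\Lambda_{js}(u))+Q(u).$$

Here $\psi_j$ is the log-characteristic function of $e_j$, $Q$ is a polynomial of degree at most two, and the sum is finite. The second process gives an equal expression of the same form.

Suppose that $h_1$ is equivalent to no $h'_k$. We claim that $\Lambda_{10}$ is proportional to no other nonzero linear form on either side. For a shifted filter lying wholly inside the window, this follows from inequivalence, or from a difference in support in the case of shifts of $h_1$. A shifted filter that leaves the window has support disjoint from $\{0,\dots,N\}$.

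For each other nonzero form $\Lambda$, choose $w$ with $\Lambda(w)=0$ and $\Lambda_{10}(w)=1$, and take a finite difference with step $\delta w$. This removes the term containing $\Lambda$. Three further differences remove the quadratic terms.

Thus a fixed power of the difference operator $\Delta_\delta$ annihilates $\psi_1$ near zero, for all small $\delta$. Being continuous, $\psi_1$ is a polynomial near zero. By Marcinkiewicz's theorem, a characteristic function that equals the exponential of a polynomial near zero is Gaussian (Kagan, Linnik, and Rao 1973). This contradicts the assumption on $e_1$. □

### B. Poles of Generic Models

A *component* is a strongly connected component $K$ of $G$. Let $\chi_K=\det A_K$, and let $Z_K$ be its set of roots. Then $\det A=\prod_K\chi_K$ and $\chi_K(0)=1$. Let $\theta$ denote the nonzero coefficients. By Assumption 2, we may treat them as indeterminates.

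**Lemma 1.** *Under Assumptions 1 and 2, the following hold.*

*(a) The sets $Z_K$ are nonempty and disjoint, and all roots of $\det A$ are simple. Hence the residue of $H$ at a root $\lambda$ is a rank-one matrix $r(\lambda)\ell(\lambda)^\top$, where $r(\lambda)$ spans $\ker A(\lambda)$.*

*(b) A point $\lambda\in Z_K$ is a pole of $H_{ij}$ if and only if $j\preceq K\preceq i$.*

*(c) For distinct $b,b'\in K$ and integers $(n,k)\ne(0,0)$, the function $(\ell_{b'}(\lambda)/\ell_b(\lambda))^n\lambda^k$ is not constant on $Z_K$.*

*(d) Call $K$ **rigid** if it contains at least two variables, or one variable with at least two self-lags. If $K$ is rigid, two monomials that agree on $Z_K$ are equal.*

*(e) For each $i$, the functions $H_{ij}(z)H_{ij}(1/z)$, $j\in\mathrm{An}(i)$, are linearly independent.*

*Proof.* (a) We show that $\chi_K$ is irreducible in $\mathbb Q[\theta,z]$, by an argument in the style of Frobenius (1917). The polynomial has total degree one in the coefficients of each row. So in a factorization $\chi_K=F_1F_2$, the coefficients of each row occur in exactly one factor. This splits $K$ into $K_1$ and $K_2$.

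At $\theta=0$ we have $\chi_K=1$, so we may assume that both factors equal $1$ there. If one part is empty, its factor is $1$. Otherwise, setting the coefficients of one part to zero shows that $F_s=\det A_{K_s}$ for $s=1,2$. The product then involves no edge between the parts. But such an edge exists and lies on a directed cycle, which contributes a monomial to $\chi_K$. This is a contradiction.

By Assumption 1, $\chi_K$ has positive degree in $z$. By Gauss's lemma, the $\chi_K$ are distinct irreducible polynomials over $\mathbb Q(\theta)$. Their roots are therefore simple and distinct.

(b) The entry $H_{ij}$ depends only on the submatrix on $\{c:j\preceq c\preceq i\}$, which gives necessity. Suppose that $j\preceq K\preceq i$ and that $\lambda\in Z_K$ is not a pole. By irreducibility, $\chi_K$ divides $\mathrm{adj}(A)_{ij}$ in $\mathbb Q[\theta,z]$.

Specialize $\theta$ so that the diagonal entries are nonconstant and pairwise coprime. Keep one coefficient on each edge of a simple path from $j$ to $i$ that meets $K$, and set all other off-diagonal coefficients to zero. Then

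$$H_{ij}=\frac{\text{a monomial}}{\prod_{c\text{ on the path}}A_{cc}}. \tag{7}$$

This has a pole at a root of $A_{cc}$ for some $c\in K$, which the divisibility forbids.

(c) Suppose the function is constant. Since $\ell_{b'}/\ell_b$ is a ratio of cofactors of $A_K(\lambda)$, this is an algebraic identity over $\mathbb Q$ in $\theta$ and any two roots of $\chi_K$.

Multiply the off-diagonal coefficients by a nonzero rational $\varepsilon$. This defines an automorphism of $\mathbb Q(\theta)$, which extends to its algebraic closure, so the identity persists. As $\varepsilon\to0$, one root of $\chi_K$ tends to a root $\lambda_0$ of $A_{bb}$, and another tends to a root $\lambda_0'$ of $A_{b'b'}$.

A root of a diagonal entry is transcendental, and is algebraic over the coefficients of that entry. Hence roots of different diagonal entries cannot have equal $k$th powers for any $k\neq0$. In particular, the limiting diagonal matrix vanishes only in position $b$ at $\lambda_0$, and only in position $b'$ at $\lambda'_0$.

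The restriction of $\ell$ to $K$ is a left null vector of $A_K$. So $\ell_{b'}/\ell_b$ tends to $0$ along the first root and to $\infty$ along the second. This forces $n=0$. Then $\lambda_0^k=\lambda_0'^k$, which forces $k=0$.

(d) We must show that $\lambda^k$ is not constant on $Z_K$ when $k\ne0$. For $|K|\ge2$, this is (c). For a single variable, constancy would make all roots equal to one root $\lambda_0$ times roots of unity. The self-coefficient $\theta_\tau$ at lag $\tau$ would then be $\lambda_0^{-\tau}$ times an algebraic number. For two self-lags $\tau\neq\sigma$, the number $\theta_\tau^\sigma/\theta_\sigma^\tau$ would be algebraic, contrary to Assumption 2.

(e) After clearing denominators, independence means that some polynomial in $\theta$ over $\mathbb Q$ is nonzero. It suffices to check one specialization. Keep one coefficient on each edge of a spanning tree of $\mathrm{An}(i)$ directed towards $i$. Take nonconstant, pairwise coprime diagonal entries with roots outside the closed unit disc. Each $H_{ij}$ then has the form (7).

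In a nontrivial linear relation, choose a participating $j$ farthest from $i$. Only its term has poles at the roots of $A_{jj}$, which is a contradiction. □

### C. Proof of Theorem 2

**Step 1: rows and components.** The nonzero entries in a row of $H$ are pairwise inequivalent. Entries whose columns lie in different components have different pole sets, by Lemma 1(b). For columns in the same component, take residues and use Lemma 1(c) with $n=1$.

Applying Theorem 1 in both directions, we obtain bijections $\pi_i:\mathrm{An}(i)\to\mathrm{An}'(i)$ and monomials $\mu_{ij}$ such that

$$H'_{i,\pi_i(j)}=\mu_{ij}H_{ij}\qquad(j\preceq i). \tag{8}$$

The set $\Pi_i$ of poles in row $i$ is therefore the same in both models. By Lemma 1, $j\preceq i$ if and only if $\Pi_j\subseteq\Pi_i$. For $i\in K$, the set $Z_K$ is $\Pi_i$ with all strictly smaller sets $\Pi_j$ removed. So the models have the same relation $\preceq$, the same components, and the same sets $Z_K$. Comparing the pole sets of individual entries shows that each $\pi_i$ preserves components.

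**Step 2: one permutation serves all rows.** Fix $K$ and $i,i'\succeq K$, and let $\sigma=\pi_{i'}^{-1}\pi_i$ on $K$. Taking residues in (8) for both rows gives

$$\ell_{\sigma(b)}(\lambda)/\ell_b(\lambda)=\eta(\lambda)\,\nu_b(\lambda)\qquad(b\in K,\ \lambda\in Z_K),$$

where $\nu_b$ is a monomial and $\eta$ does not depend on $b$.

Multiply these equations around a cycle of $\sigma$ of length $n$. This shows that $\eta^n$ agrees with a monomial on $Z_K$, and hence so does $(\ell_{\sigma(b)}/\ell_b)^n$. By Lemma 1(c), $\sigma(b)=b$. Thus all the $\pi_i$ are restrictions of one permutation $\pi$.

Now let $j,j'\preceq K\preceq i,i'$. At each $\lambda\in Z_K$, the four corresponding residues are nonzero, and both residue matrices have rank one. Therefore

$$\mu_{ij}\,\mu_{i'j'}=\mu_{ij'}\,\mu_{i'j}\quad\text{on }Z_K. \tag{9}$$

If $K$ is rigid, this is an identity of monomials, by Lemma 1(d).

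**Step 3: the permutation is the identity.** Only components with $|K|\ge2$ need an argument. They are rigid, so (9) gives $\mu_{ij}=\alpha_i\beta_j$ on $K\times K$, with monomials $\alpha_i,\beta_j$. Inverting (8) on $K$ gives $A'_{\pi(j),i}=\beta_j^{-1}A_{ji}\alpha_i^{-1}$. Hence there is one monomial $\mu$ such that

$$\prod_{j\in K}A'_{\pi(j),\rho(j)}=\mu\prod_{j\in K}A_{j,\rho(j)}$$

for every permutation $\rho$ of $K$.

Neither model has an instantaneous cycle. So the right side has its lowest order at $z=0$ exactly when $\rho$ is the identity, and the left side exactly when $\rho=\pi$. Thus $\pi$ is the identity.

Since $H_{ii}(0)=H'_{ii}(0)=1$, we get $\mu_{ii}=1$. Equation (9) now yields

$$\mu_{ij}=\mu_{ik}\,\mu_{kj}\qquad(j\preceq k\preceq i) \tag{10}$$

whenever the component of $k$ is rigid. It also holds whenever $k$ is in the component of $i$ or of $j$, because that component is either rigid or a singleton.

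In particular, $A'_{ab}=\mu_{ab}A_{ab}$ within each component. The edges inside components, and their numbers of lags, therefore agree. So do the self-lags.

If all components are rigid, (10) gives $\mu_{ab}=\mu_{ib}/\mu_{ia}$ for $b\preceq a\preceq i$. This proves (3), with $D_i=\mathrm{diag}(\mu_{ia}^{-1})$. It remains to treat edges between components without assuming rigidity.

**Step 4: isolating one edge.** Let $j\preceq i$ lie in different components $K_j$ and $K_i$. Let $n_{ij}$ be the number of active lags from $j$ to $i$. We prove $n_{ij}=n'_{ij}$ by induction on the size of the interval $[j,i]=\{c:j\preceq c\preceq i\}$.

Restrict $A$ to this interval, ordered with $K_j$ first and $K_i$ last. Replace the diagonal blocks $A_{K_j}$ and $A_{K_i}$ by identity matrices, and call the result $\tilde A$. Its inverse is

$$\tilde H=\mathrm{diag}(I,I,A_{K_i})\;H_{[j,i]}\;\mathrm{diag}(A_{K_j},I,I).$$

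Do the same for $A'$. The cases of (10) that always hold give $\tilde H'_{ab}=\mu_{ab}\tilde H_{ab}$ for $b\preceq a$, and all other entries vanish in both matrices.

Let $W=\{c:\tilde H_{ic}\ne0\text{ and }\tilde H_{cj}\neq0\}$, which is the same set in both models. By the specialization (7), it consists of the variables on directed walks from $j$ to $i$ in the graph of $\tilde A$. If $W$ is empty, then $n_{ij}=n'_{ij}=0$. Otherwise $W$ consists of $j$, $i$, and some whole intermediate components, and $\tilde H_W=\tilde A_W^{-1}$.

Lemma 1(a,b) holds for $\tilde A_W$ with the same proof, except that $i$ and $j$ now contribute no poles.

**Step 5: counting parameters.** Normalize each nonzero entry of $\tilde H_W$ by dividing it by its lowest-order Taylor term. Let $F$ be the field generated over $\mathbb Q$ by the Taylor coefficients of the normalized entries. It is the same field in both models. Let $\vartheta\in\mathbb R^N$ list the model coefficients that occur in $\tilde A_W$. We claim that

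$$\operatorname{trdeg}_{\mathbb Q}F=N-(|W|-1). \tag{11}$$

The generators of $F$ are rational functions of $\vartheta$, defined on a common neighborhood. Since $\vartheta$ is algebraically independent, their Jacobian has its maximal rank at $\vartheta$, and this rank equals $\operatorname{trdeg}F$. By the constant rank theorem, it suffices to show that their common level set near $\vartheta$ has dimension $|W|-1$.

Let $\vartheta^*$ be a nearby point of this level set. Then $\tilde H^*_{ab}=c_{ab}\tilde H_{ab}$ for nonzero constants $c_{ab}$, with $c_{aa}=1$. The roots of the determinant remain simple near $\vartheta$, so $\tilde H_W^*$ has rank-one residues.

Suppose $b,k\in W$ and $\tilde H_{kb}\ne0$. If $k\notin\{i,j\}$, compare residues in rows $i,k$ and columns $b,k$, at a pole belonging to the component of $k$. This gives $c_{ib}=c_{ik}c_{kb}$. The same equation is trivial if $k=i$. It is also trivial if $k=j$, since then $b=j$.

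Hence $\tilde A^*_W=D\tilde A_WD^{-1}$ for a constant diagonal matrix $D$. Conversely, every such conjugation preserves the normalized entries. The graph on $W$ is connected, so these conjugates form a manifold of dimension $|W|-1$. This proves (11).

Applying (11) to both models gives $N=N'$. Every ordered pair in $W$ other than $(j,i)$ that can carry a coefficient either lies within one component or spans a strictly smaller interval. Its count agrees in the two models, by Step 3 or by the induction hypothesis. Subtracting these counts gives $n_{ij}=n'_{ij}$. □

### D. Proofs of Theorem 3 and Corollary 1

Restrict each model to the ancestors of $i$, and let $v^\top$ be row $i$ of $H$. Then $v^\top A=\mathbf 1_i^\top$.

Assumptions 1 and 2 imply (O), because Lemma 1 gives $r_i(\lambda)\ne0$ at every root. A fully lagged model satisfying Assumption 2 also satisfies (R). To see this, specialize $B_p$ to its diagonal and one path from $j$ to $i$, which makes the $(i,j)$ entry of its inverse nonzero.

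**Lemma 2.** *Assume (O). If $y(z)$ is a polynomial vector with $v^\top y=0$, and $H(z)y(z)\to0$ as $z\to\infty$, then $y=0$. Under (R), the limit condition holds whenever $\deg y<p$.*

*Proof.* Put $w=Hy$, so that $Aw=y$ and $w_i=0$. If $w$ had a pole at $\lambda$, its leading Laurent coefficient $u\ne0$ would satisfy $A(\lambda)u=0$ and $u_i=0$, contrary to (O). So $w$ is a polynomial that tends to zero, and $y=0$. The last statement follows from

$$H(z)=-z^{-p}\big(B_p^{-1}+O(1/z)\big)\qquad(z\to\infty). \tag{12}$$

□

**Proof of Theorem 3(a).** By (R) and (12), every $v_j$ has exact order $z^{-p}$ at infinity. Two equivalent entries would therefore be constant multiples of each other, which Lemma 2 excludes. The same holds in the second model.

Theorem 1 now shows that $v$ and $v'$ have the same length. Comparing orders at infinity gives $v'^\top=z^{p-p'}v^\top S$ for a constant scaled permutation $S$. Since $v(0)=v'(0)=\mathbf 1_i$, we get $p=p'$ and $\mathbf 1_i^\top S=\mathbf 1_i^\top$.

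Put $A''=SA'S^{-1}$. Then $v^\top A''=\mathbf 1_i^\top=v^\top A$ and $A''(0)=A(0)=I$. Each column of $(A''-A)/z$ has degree less than $p$ and is annihilated by $v^\top$. By Lemma 2, $A''=A$. □

**Proof of Theorem 3(b).** All components are singletons, so the $v_j$ have distinct pole sets. By Assumption 2, $v_j(0)\ne0$ for every $j$. Theorem 1 therefore gives $v'^\top=v^\top S$ with $S$ constant.

The smallest pole set belongs to $v_i$, and $v_i(0)=1$, so $S$ fixes coordinate $i$. The roots of $A_{jj}$ are the poles of $v_j$ that occur in no strictly smaller pole set. They are simple and $A_{jj}(0)=1$, so they determine $A_{jj}$.

Hence $A''=SA'S^{-1}$ has the same diagonal as $A$. The difference $A''-A$ is then a constant matrix annihilated by $v^\top$. Each entry of $H$ is a sum over paths of constants divided by nonconstant polynomials, so $H(z)\to0$ at infinity. Lemma 2 gives $A''=A$. □

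**Proof of Corollary 1.** The $d$ entries of $v$ are inequivalent. By Theorem 1, $v'$ has exactly $d$ entries, which are $c_jz^{k_j}v_j$ in some order.

By Lemma 1, $v$ has $pd$ distinct poles. So $\det A'$ has degree $pd$, and $B'_p$ is invertible. Equation (12) then gives $k_j\le0$ for all $j$.

Since $v_i(0)\ne0$ and $v'(0)=\mathbf 1_i$, we must have $k_i=0$, with $v_i$ matched to $v'_i$ and $c_i=1$. Every other $v_j$ has a simple zero at the origin, and its match must vanish there, so $k_j=0$. The last paragraph of the proof of Theorem 3(a) now applies. □

### E. Proof of Proposition 1

(a) Let $x_1(t)=e_1(t)$ and $x_2(t)=b\,x_1(t-1)+e_2(t)$, with $b$ transcendental and uniform noise. Each variable alone is an independent, identically distributed non-Gaussian sequence. The empty graph fits both data sets.

(b) Up to a constant, the spectral density of $x_i$ is

$$|\det A|^{-2}\sum_j\sigma_j^2\,|\mathrm{adj}(A)_{ij}|^2.$$

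By Lemma 1(e), the $d$ functions $|\mathrm{adj}(A)_{ij}|^2$ form a basis of the even trigonometric polynomials of degree at most $d-1$.

Replace $B_1$ by $QB_1Q^{-1}$, with $Q$ near $I$. The determinant is unchanged, and the new functions still form a basis. The same spectral density is therefore obtained with nearby positive variances, which we choose separately for each data set.

The image of $(\theta,Q)\mapsto QB_1Q^{-1}$ contains every matrix with distinct real eigenvalues, so this map is dominant. Choose the entries of $Q$ algebraically independent over $\mathbb Q(\theta)$. Then all entries of $QB_1Q^{-1}$ are algebraically independent, and in particular nonzero.

(c) Restrict the model to $\mathrm{An}(i)$. Take $u\ne0$ with $A(\lambda)u=0$ and $u_i=0$. The nonzero polynomial vector $A(z)u/(z-\lambda)$ has degree less than $p$ and is annihilated by $v^\top$. Taking real or imaginary parts of its coefficients gives a nonzero real vector $y$ with the same properties.

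For small $\varepsilon$, the matrix $A+\varepsilon z\,y(z)\mathbf 1_i^\top$ defines a stable model whose inverse has the same row $v^\top$. If two of these models are related by (4), then $v^\top S=v^\top$. Since $v$ has no zero entry, only finitely many scaled permutations $S$ satisfy this. So infinitely many of the models are pairwise unrelated. □

## References

Danks, D.; Glymour, C.; and Tillman, R. E. 2009. Integrating locally learned causal structures with overlapping variables. In *NIPS*.

Fernandes, C. E. R.; Comon, P.; and Favier, G. 2010. Blind identification of MISO-FIR channels. *Signal Processing* 90(2).

Frobenius, G. 1917. Über zerlegbare Determinanten. *Sitzungsberichte der Preussischen Akademie der Wissenschaften*.

Geiger, P.; Zhang, K.; Gong, M.; Janzing, D.; and Schölkopf, B. 2015. Causal inference by identification of vector autoregressive processes with hidden components. In *ICML*.

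Giannakis, G. B. 1987. Cumulants: A powerful tool in signal processing. *Proceedings of the IEEE* 75(9).

Hendrickx, J. M.; Gevers, M.; and Bazanella, A. S. 2019. Identifiability of dynamical networks with partial node measurements. *IEEE Transactions on Automatic Control* 64(6).

Huang, B.; Zhang, K.; Gong, M.; and Glymour, C. 2020. Causal discovery from multiple data sets with non-identical variable sets. In *AAAI*.

Hyvärinen, A.; Zhang, K.; Shimizu, S.; and Hoyer, P. O. 2010. Estimation of a structural vector autoregression model using non-Gaussianity. *Journal of Machine Learning Research* 11.

Kagan, A. M.; Linnik, Y. V.; and Rao, C. R. 1973. *Characterization Problems in Mathematical Statistics*. Wiley.

Kailath, T. 1980. *Linear Systems*. Prentice-Hall.

Leurgans, S. E.; Ross, R. T.; and Abel, R. B. 1993. A decomposition for three-way arrays. *SIAM Journal on Matrix Analysis and Applications* 14(4).

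Nonnenmacher, M.; Turaga, S. C.; and Macke, J. H. 2017. Extracting low-dimensional dynamics from multiple large-scale neural population recordings by learning to predict correlations. In *NIPS*.

Salehkaleybar, S.; Etesami, J.; Kiyavash, N.; and Zhang, K. 2018. Learning vector autoregressive models with latent processes. In *AAAI*.

Shimizu, S.; Hoyer, P. O.; Hyvärinen, A.; and Kerminen, A. 2006. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research* 7.

Soudry, D., et al. 2015. Efficient "shotgun" inference of neural connectivity from highly sub-sampled activity data. *PLoS Computational Biology* 11(10).

Suzuki, H.; Kanamori, K.; Takagi, T.; Pham, T.; Maeda, T. N.; and Shimizu, S. 2026. I-CAM-UV: Integrating causal graphs over non-identical variable sets using causal additive models with unobserved variables. arXiv:2603.03207.

Takens, F. 1981. Detecting strange attractors in turbulence. In *Dynamical Systems and Turbulence*. Springer.

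Triantafillou, S., and Tsamardinos, I. 2015. Constraint-based causal discovery from multiple interventions over overlapping variable sets. *Journal of Machine Learning Research* 16.

Turaga, S. C., et al. 2013. Inferring neural population dynamics from multiple partial recordings of the same neural circuit. In *NIPS*.

van Waarde, H. J.; Tesi, P.; and Camlibel, M. K. 2021. Topology identification of heterogeneous networks: Identifiability and reconstruction. *Automatica* 123.
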